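\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RP}{\mathcal{R}_{P}}
\newcommand{\RD}{\mathcal{R}_{D}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\fs}{f^{\star}}
\newcommand{\Hg}{H_{\gamma}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\clip}[1]{\widehat{#1}}

\begin{document}
\title{A Short Proof of the Learning Rates for\\ Kernel-Based Expectile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Farooq and Steinwart proved an oracle inequality for expectile regression with Gaussian kernels,
and deduced learning rates for Besov smooth expectiles that are optimal up to a logarithmic factor.
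We give a short, self-contained proof of this inequality. Its only probabilistic step is Markov's
inequality, followed by a union bound over one finite set of functions. No chaining, peeling or
concentration inequality for suprema is needed. The proof also gives a little more: the constants
do not depend on the expectile level, and the factor $(\log n)^{d+1}$ in the rates becomes
$(\log n)^{d/2+1}$.
\end{abstract}

\section{Introduction}\label{sec-intro}

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ consist of independent observations from a distribution $P$ on
$X\times Y$, where $X\subset\R^d$ is bounded and $Y=[-M,M]$. For a level $\tau\in(0,1)$, the
asymmetric least squares (ALS) loss of Newey and Powell \cite{NP} is
\[
 L_\tau(y,t):=\begin{cases}(1-\tau)(y-t)^2, & y<t,\\ \tau (y-t)^2, & y\ge t.\end{cases}
\]
The risk and the empirical risk of a measurable function $f:X\to\R$ are
\[
 \RP(f):=\int L_\tau(y,f(x))\,dP(x,y),\qquad \RD(f):=\frac1n\sum_{i=1}^n L_\tau(y_i,f(x_i)).
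\]
The conditional $\tau$-expectile $\fs$ minimizes $\RP$ over all such functions, so the excess risk
$\ex(f):=\RP(f)-\RP(\fs)$ is non-negative. To estimate $\fs$, one can use the support vector
machine (SVM) of \cite{FS-alg},
\begin{equation}\label{eq-svm}
 f_{D,\lambda,\gamma}:=\operatorname*{arg\,min}_{f\in\Hg}\ \lambda\norm{f}_{\Hg}^2+\RD(f),
\end{equation}
where $\Hg$ is the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel
$k_\gamma(x,x'):=\exp(-\gamma^{-2}\norm{x-x'}_2^2)$ on $X$. Predictions are clipped to $Y$ by
$\clip t:=\max\{-M,\min\{t,M\}\}$.

The main theorem of Farooq and Steinwart \cite[Section 3]{FS} concerns expectiles of Besov
smoothness $\alpha\ge1$. It states that, with probability at least $1-3e^{-\varrho}$,
\begin{equation}\label{eq-FS}
 \lambda\norm{f_{D,\lambda,\gamma}}_{\Hg}^2+\ex(\clip f_{D,\lambda,\gamma})
 \le CM^2\Big(\lambda\gamma^{-d}+\gamma^{2\alpha}
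 +\frac{(\log\lambda^{-1})^{d+1}}{\gamma^{d}\,n}+\frac{\varrho}{n}\Big),
\end{equation}
which gives the learning rate $(\log n)^{d+1}n^{-2\alpha/(2\alpha+d)}$. Their proof converts the
covering number bound of \cite{VZ} into polynomial entropy number bounds indexed by $p\in(0,1)$.
These bounds, a calibration inequality and the approximation results of \cite{ES} are then inserted
into the general oracle inequality \cite[Theorem 7.23]{SC}. That inequality rests on Talagrand's
inequality, peeling, symmetrization and chaining. Finally, its constants are traced as $p\to0$, so
that $p=1/\log\lambda^{-1}$ can be chosen. Entropy numbers also underlie the later results for
anisotropic kernels \cite{HangS} and for data of low intrinsic dimension \cite{HS}, and the same
route is outlined in \cite[Section 1]{SF}.

The purpose of this paper is to prove \eqref{eq-FS} directly. The right-hand side of \eqref{eq-FS}
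already tolerates an error of order $M^2\lambda$. We may therefore round the clipped estimator, with
uniform accuracy $2M\lambda$, to an element of a fixed finite set. For Gaussian kernels, the
logarithm of the size of this set accounts for the third term of \eqref{eq-FS}, so an oracle
inequality for \emph{finite} classes suffices. That inequality and the calibration bound come from
the two sides of one pointwise midpoint inequality for $L_\tau$.

The individual tools have precedents. A union bound over a single net is the classical method of
\cite{CS,WYZ}, and \cite{XZ} uses covering numbers for clipped Gaussian classifiers. Deriving
variance bounds from midpoint convexity is familiar from \cite{BJM}; see \cite{EGMRW,Mehta} for the
related role of exp-concavity. Our net uses K\"uhn's truncation \cite{Kuehn} of the basis from
\cite{SHS}, localized to small cells as in \cite{VZ,SF}. The approximating function is that of
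Eberts and Steinwart \cite{ES}, see also \cite{HS}. Our contribution is to show that these tools,
each proved below in a few lines, give \eqref{eq-FS} in full. Two small changes account for the
improvements. We use the convexity of $\sqrt{L_\tau}$ instead of the strong convexity of $L_\tau$,
which removes $\tau$ from the constants. We also use cells of width about
$\gamma\sqrt{\log\lambda^{-1}}$ instead of $\gamma$, which lowers the power of the logarithm.

Section \ref{sec-loss} treats the loss and finite classes. Section \ref{sec-oracle} states the two
facts we need about Gaussian kernels, followed by the oracle inequality and the rates. All proofs
are in Section \ref{sec-proofs}.

\section{Properties of the ALS Loss: Midpoint Bounds and Finite Classes}\label{sec-loss}

Two properties of $L_\tau$ are immediate from its definition. For $y\in[-M,M]$, clipping does not
increase the loss, that is, $L_\tau(y,\clip t\,)\le L_\tau(y,t)$, and the function $L_\tau(y,\cdot)$
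is $4M$-Lipschitz on $[-M,M]$. The remaining property concerns the second difference
\[
 J_\tau(y,t,t'):=L_\tau(y,t)+L_\tau(y,t')-2L_\tau\Big(y,\frac{t+t'}2\Big).
\]

\begin{Lemma}\label{lem-mid}
For all $y,t,t'\in\R$ the following statements hold.
\begin{itemize}
 \item[i)] $0\le J_\tau(y,t,t')\le (t-t')^2/2$.
 \item[ii)] If $y,t,t'\in[-B,B]$, then $\big(L_\tau(y,t)-L_\tau(y,t')\big)^2\le 32B^2J_\tau(y,t,t')$.
\end{itemize}
\end{Lemma}

Integrating i) with $t=f(x)$ and $t'=2\fs(x)-f(x)$ gives the calibration bound
\begin{equation}\label{eq-cal}
 \ex(f)\le\ex(f)+\ex(2\fs-f)\le 2\norm{f-\fs}_{L_2(P_X)}^2,
\end{equation}
where $P_X$ is the marginal of $P$ on $X$. Part ii) lets us compare all members of a finite class
with one reference function.

\begin{Lemma}\label{lem-finite}
Let $B\ge M$ and $\varrho>0$. Fix a measurable $f_0:X\to[-B,B]$ and a finite non-empty set $F$ of
measurable functions $X\to[-B,B]$. With probability at least $1-e^{-\varrho}$, every $f\in F$
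satisfies
\begin{equation}\label{eq-finite}
 \ex(f)\le 3\ex(f_0)+2\big(\RD(f)-\RD(f_0)\big)+128B^2\,\frac{\log|F|+\varrho}{n}.
\end{equation}
\end{Lemma}

\section{Oracle Inequality and Learning Rates}\label{sec-oracle}

From now on $X\subset[-r,r]^d$ for some $r>0$, and $\norm{\cdot}_\infty$ is the supremum norm on $X$.
The reproducing property gives $\norm{f}_\infty\le\norm{f}_{\Hg}$. We also use the usual description
of an RKHS by feature maps \cite[Theorem 4.21]{SC}. If $\Phi$ maps $X$ into a Hilbert space $H_0$
and $\langle\Phi(x),\Phi(x')\rangle=k_\gamma(x,x')$ for all $x,x'\in X$, then
\begin{equation}\label{eq-feature}
 \langle w,\Phi(\cdot)\rangle\in\Hg\quad\text{and}\quad
 \norm{\langle w,\Phi(\cdot)\rangle}_{\Hg}\le\norm{w}_{H_0},\qquad w\in H_0.
\end{equation}
The first lemma supplies the finite class for Lemma \ref{lem-finite}.

\begin{Lemma}\label{lem-net}
For every $\gamma>0$ and every integer $m\ge1$ there is a finite set $N\subset\Hg$ with
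\[
 \log|N|\le 2m\big(m+r\sqrt{8dm}/\gamma\big)^d
\]
such that each $f$ in the unit ball of $\Hg$ satisfies $\norm{f-v}_\infty\le2e^{-m/4}$ for some
$v\in N$.
\end{Lemma}

The second lemma supplies the reference function. For $\alpha>0$, $s:=\lfloor\alpha\rfloor+1$ and a
measurable $f:\R^d\to\R$, the $s$-th difference and the seminorm of $B^\alpha_{2,\infty}(P_X)$ are
\[
 \Delta_h^sf(x):=\sum_{j=0}^s\binom sj(-1)^{s-j}f(x+jh),\qquad
 |f|_\alpha:=\sup_{h\in\R^d\setminus\{0\}}\frac{\norm{\Delta_h^sf}_{L_2(P_X)}}{\norm{h}_2^{\alpha}},
\]
see also \cite[Section 3]{HS}. As in \cite{FS}, we assume that the expectile has a version defined on
all of $\R^d$ with
\begin{equation}\label{eq-smooth}
 \fs\in L_2(\R^d)\cap L_\infty(\R^d)\qquad\text{and}\qquad|\fs|_\alpha<\infty.
\end{equation}
No density is required. If $P_X$ does have a density in $L_q(\R^d)$, then by H\"older's inequality
the last condition holds whenever $\fs\in B^\alpha_{2q',\infty}(\R^d)$, where $1/q+1/q'=1$.

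\begin{Lemma}\label{lem-approx}
Assume \eqref{eq-smooth}. For every $\gamma>0$ there is an $f_0\in\Hg$ with
\[
 \norm{f_0}_{\Hg}\le2^s(\pi\gamma^2)^{-d/4}\norm{\fs}_{L_2(\R^d)},\qquad
 \norm{f_0}_\infty\le2^s\norm{\fs}_{L_\infty(\R^d)},\qquad
 \ex(f_0)\le c\,|\fs|_\alpha^2\,\gamma^{2\alpha},
\]
where $c$ depends only on $\alpha$ and $d$.
\end{Lemma}

Together, Lemmas \ref{lem-finite}, \ref{lem-net} and \ref{lem-approx} give the main result.

\begin{Theorem}\label{thm-main}
Let $X\subset[-r,r]^d$ and $Y=[-M,M]$ with $M\ge1$, and assume \eqref{eq-smooth} for some $\alpha>0$.
Let $n\ge1$, $\varrho>0$, $\gamma\in(0,1]$ and $\lambda\in(0,e^{-2}]$, and put
$\ell:=\log\lambda^{-1}$. Then, with probability $P^n$ at least $1-e^{-\varrho}$,
\begin{equation}\label{eq-main}
 \lambda\norm{f_{D,\lambda,\gamma}}_{\Hg}^2+\ex(\clip f_{D,\lambda,\gamma})
 \le CM^2\Big(\lambda\gamma^{-d}+\gamma^{2\alpha}
 +\frac{\ell\,(\ell+\sqrt{\ell}/\gamma)^d}{n}+\frac\varrho n\Big).
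\end{equation}
The constant $C$ depends only on $d$, $r$, $\alpha$ and upper bounds for $\norm{\fs}_{L_2(\R^d)}$,
$\norm{\fs}_{L_\infty(\R^d)}$ and $|\fs|_\alpha$.
\end{Theorem}

Since $\ell(\ell+\sqrt\ell/\gamma)^d\le2^d\ell^{d+1}\gamma^{-d}$, this proves \eqref{eq-FS} for the
whole range of parameters in \cite{FS}. The parameter sequences used there now give the following
rates.

\begin{Corollary}\label{cor-rates}
In the setting of Theorem \ref{thm-main}, let $\lambda_n=c_1n^{-1}$ and
$\gamma_n=c_2n^{-1/(2\alpha+d)}$ with $c_1,c_2>0$. For all $n\ge2$ and $\varrho\ge1$, with
probability $P^n$ at least $1-e^{-\varrho}$,
\[
 \ex(\clip f_{D,\lambda_n,\gamma_n})\le CM^2\varrho\,(\log n)^{d/2+1}\,n^{-\frac{2\alpha}{2\alpha+d}},
\]
where $C$ may now also depend on $c_1$ and $c_2$.
\end{Corollary}

We close this section by comparing hypotheses. The conditions $\alpha\ge1$ and $P_X(\partial X)=0$
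of \cite{FS} are not needed here. The factor $1/\min\{\tau,1-\tau\}$, which enters the constants
there through the variance bound, does not occur either. Boundedness of $X$ is not repeated in the
statement of the oracle inequality in \cite{FS}, but it is used in the proof, whose entropy bound
is for a ball. Remark \ref{rem-bounded} shows that \eqref{eq-FS} can fail without it. The results
of \cite{FS} on parameter selection and unbounded noise are applications of the oracle inequality,
and we do not revisit them.

\section{Proofs}\label{sec-proofs}

\subsection{\textit{Proofs of Section \ref{sec-loss}}}

\begin{proof}[Proof of Lemma \ref{lem-mid}]
The function $\sqrt{L_\tau(y,t)}=\max\{\sqrt\tau\,(y-t),\sqrt{1-\tau}\,(t-y)\}$ is convex in $t$.
Writing $a$ and $b$ for its values at $t$ and $t'$, we get
\[
 J_\tau\ge a^2+b^2-\tfrac12(a+b)^2=\tfrac12(a-b)^2\ge0.
\]
Since $L_\tau(y,t)+L_{1-\tau}(y,t)=(y-t)^2$, the non-negative numbers $J_\tau$ and $J_{1-\tau}$ add
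up to $(t-t')^2/2$. This gives i). In ii) we have $a,b\le2B$, and hence
$(a^2-b^2)^2\le16B^2(a-b)^2\le32B^2J_\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-finite}]
Fix $f\in F$ and put $\xi:=L_\tau(y,f_0(x))-L_\tau(y,f(x))$. Then $|\xi|\le4B^2$ and
$\E\xi=\ex(f_0)-\ex(f)$. Lemma \ref{lem-mid}\,ii) and $\ex((f+f_0)/2)\ge0$ give
$\E\xi^2\le32B^2(\ex(f_0)+\ex(f))$. Let $\eta:=1/(64B^2)$. As $e^u\le1+u+u^2$ for $|u|\le1$, we have
\[
 \E e^{\eta\xi}\le1+\eta\,\E\xi+\eta^2\,\E\xi^2\le1+\eta\beta\le e^{\eta\beta},
 \qquad\text{where }\beta:=\tfrac12\big(3\ex(f_0)-\ex(f)\big).
\]
By independence, $\exp\big(n\eta(\RD(f_0)-\RD(f)-\beta)\big)$ has mean at most $1$. Markov's
inequality therefore shows that
\[
 \RD(f_0)-\RD(f)-\beta\le\frac{\log|F|+\varrho}{n\eta}
\]
fails with probability at most $e^{-\varrho}/|F|$. This inequality is a rearrangement of
\eqref{eq-finite}, and a union bound over $F$ finishes the proof.
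\end{proof}

\subsection{\textit{Proofs of Section \ref{sec-oracle}}}

\begin{proof}[Proof of Lemma \ref{lem-net}]
Cover $[-r,r]^d$ by at most $(1+2r/\delta)^d$ cubes of side length $\delta:=\gamma\sqrt{m/(2d)}$.
For the centre $z$ of a cube and a multi-index $\nu\in\mathbb N_0^d$, put
\[
 \psi_{z,\nu}(x):=\frac{u^\nu}{\sqrt{\nu!}}\,e^{-\norm{u}_2^2/2},
 \qquad\text{where } u:=\sqrt2\,(x-z)/\gamma.
\]
The exponential series gives $k_\gamma(x,x')=\sum_\nu\psi_{z,\nu}(x)\psi_{z,\nu}(x')$, so each $z$
yields a feature map into $\ell_2(\mathbb N_0^d)$. Let $V\subset\Hg$ be the span of all $\psi_{z,\nu}$
with $|\nu|<m$. Then
\[
 \dim V\le m^d(1+2r/\delta)^d=\big(m+r\sqrt{8dm}/\gamma\big)^d.
\]
Given $x\in X$, let $z$ be the centre of a cube containing $x$, so that $\norm{u}_2^2\le m/4$.
Truncating the expansion of $k_\gamma(x,\cdot)$ and applying \eqref{eq-feature} to the remainder, we
obtain
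\[
 \operatorname{dist}_{\Hg}\big(k_\gamma(x,\cdot),V\big)^2
 \le\sum_{|\nu|\ge m}\psi_{z,\nu}(x)^2
 \le\sum_{\nu}e^{|\nu|-m}\psi_{z,\nu}(x)^2
 =e^{-m+(e-1)\norm{u}_2^2}\le e^{-m/2}.
\]
Let $\Pi$ be the orthogonal projection onto $V$ and $\varepsilon:=e^{-m/4}$. For
$\norm{f}_{\Hg}\le1$ it follows that
\[
 |f(x)-\Pi f(x)|=\big|\langle f,k_\gamma(x,\cdot)-\Pi k_\gamma(x,\cdot)\rangle\big|\le\varepsilon,
 \qquad x\in X.
\]
Now let $N$ be a maximal $\varepsilon$-separated subset of the unit ball of $V$. By maximality, some
$v\in N$ satisfies $\norm{\Pi f-v}_\infty\le\norm{\Pi f-v}_{\Hg}\le\varepsilon$. Comparing volumes
gives $|N|\le(3/\varepsilon)^{\dim V}$, and $\log(3/\varepsilon)\le2m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-approx}]
Let $W$ and $W'$ be independent centred Gaussian vectors in $\R^d$ with covariance
$(\gamma^2/4)I$ and density $\varphi$. Define
\[
 f_0(x):=\sum_{j=1}^s\binom sj(-1)^{j+1}\,\E\fs(x+jW)=\fs(x)-(-1)^s\,\E\Delta_W^s\fs(x).
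\]
The first expression gives the bound on $\norm{f_0}_\infty$. The second one, together with
\eqref{eq-cal} and Jensen's inequality, gives
\[
 \ex(f_0)\le2\,\E\norm{\Delta_W^s\fs}_{L_2(P_X)}^2\le2\,|\fs|_\alpha^2\,\E\norm{W}_2^{2\alpha}
 =c\,|\fs|_\alpha^2\,\gamma^{2\alpha}.
\]
The density of $W-W'$ at $x-x'$ is $(\pi\gamma^2)^{-d/2}k_\gamma(x,x')$. Hence
$\Phi(x):=(\pi\gamma^2)^{d/4}\varphi(\cdot-x)$ is a feature map into $L_2(\R^d)$. Since $jW$ has the
same law as $W+\sqrt{j^2-1}\,W'$, we have
\[
 \E\fs(x+jW)=(\pi\gamma^2)^{-d/4}\langle w_j,\Phi(x)\rangle,
 \qquad\text{where } w_j:=\E\fs\big(\cdot+\sqrt{j^2-1}\,W'\big).
\]
Jensen's inequality gives $\norm{w_j}_{L_2(\R^d)}\le\norm{\fs}_{L_2(\R^d)}$. By \eqref{eq-feature},
$f_0$ belongs to $\Hg$ and satisfies the stated norm bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Write $f_D:=f_{D,\lambda,\gamma}$. Take $f_0$ from Lemma \ref{lem-approx}, and take $N$ from
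Lemma \ref{lem-net} with $m:=\lceil6\ell\rceil$, so that $e^{-m/4}\le\lambda^{3/2}$. Let $F$ consist
of the clipped versions of the functions $M\lambda^{-1/2}v$, $v\in N$, and let
$B:=\max\{M,\norm{f_0}_\infty\}$. None of these objects depends on $D$. We work on the event of
Lemma \ref{lem-finite}.

Comparing $f_D$ with the zero function in \eqref{eq-svm} shows that
$\norm{f_D}_{\Hg}\le M\lambda^{-1/2}$. Since clipping is $1$-Lipschitz, some $f\in F$ satisfies
$\norm{f-\clip f_D}_\infty\le2M\lambda$. The losses of $f$ and $\clip f_D$ then differ by at most
$8M^2\lambda$ at every point of $X\times Y$. Hence $\ex(\clip f_D)\le\ex(f)+8M^2\lambda$. Moreover,
clipping does not increase the loss and $f_D$ solves \eqref{eq-svm}, so
\[
 \RD(f)-\RD(f_0)\le8M^2\lambda+\RD(f_D)-\RD(f_0)
 \le8M^2\lambda+\lambda\norm{f_0}_{\Hg}^2-\lambda\norm{f_D}_{\Hg}^2.
\]
Inserting both estimates into \eqref{eq-finite} yields
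\[
 2\lambda\norm{f_D}_{\Hg}^2+\ex(\clip f_D)
 \le2\lambda\norm{f_0}_{\Hg}^2+3\ex(f_0)+24M^2\lambda+128B^2\,\frac{\log|N|+\varrho}{n}.
\]
Now \eqref{eq-main} follows from the bounds in Lemmas \ref{lem-net} and \ref{lem-approx}, because
$m\le7\ell$, $\lambda\le\lambda\gamma^{-d}$ and $M\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-rates}]
For all $n$ above a threshold depending on $c_1,c_2,\alpha,d$, we have $\gamma_n\le1$,
$2\le\ell\le2\log n$ and $\ell\le\sqrt\ell/\gamma_n$, where $\ell=\log\lambda_n^{-1}$. For these $n$
the claim follows from \eqref{eq-main}, since $\gamma_n^{2\alpha}$ and $n^{-1}\gamma_n^{-d}$ are
constant multiples of $n^{-2\alpha/(2\alpha+d)}$. For the remaining $n\ge2$, use
$\ex(\clip f_{D,\lambda_n,\gamma_n})\le4M^2$ and enlarge $C$.
\end{proof}

The final remark is not used in the proofs above.

\begin{Remark}\label{rem-bounded}
Inequality \eqref{eq-FS} can fail for unbounded $X$. Let $d=1$ and $\tau=1/2$, let $x$ have density
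$1/(x\log^2x)$ on $[e,\infty)$, and let $y$ be an independent uniform sign, so that $\fs=0$. For
$\alpha=M=1$, $\varrho=2$, $\lambda=1/n$ and $\gamma=n^{-1/3}$, the right-hand side of \eqref{eq-FS}
is $O(n^{-2/3}\log^2n)$. Put $S:=\{i:x_i>n^4\}$. With probability tending to one,
$|S|\ge n/(5\log n)$ by Chebyshev's inequality, and each $x_i$ with $i\in S$ has distance at least
$n$ from all other inputs by a union bound.

The optimality condition for \eqref{eq-svm} reads $f_D=\sum_ja_jk_\gamma(x_j,\cdot)$ with
$2a_j=y_j-f_D(x_j)$. Since the kernel matrix is positive semidefinite, $\norm{a}_2\le\sqrt n/2$. For
$i\in S$ we thus have $f_D(x_i)=a_i+O(ne^{-n^2})$, and so $|f_D(x_i)|\ge1/4$ for large $n$. The
kernel matrix of $(x_i)_{i\in S}$ has operator norm at most $2$. Hence
\[
 \lambda\norm{f_D}_{\Hg}^2\ge\frac1{2n}\sum_{i\in S}f_D(x_i)^2\ge\frac1{160\log n}
\]
with probability tending to one, which is incompatible with \eqref{eq-FS}.
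\end{Remark}

\end{document}
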